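\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\rnd}{\mathrm{round}}
\newcommand{\cY}{\mathbb{Y}}
\newcommand{\cV}{\mathcal{V}}

\title{Private Summation in the Shuffle Model\\ with an Optimal Number of Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the shuffle model of differential privacy, the accuracy with which $n$ users can sum values in $[0,1]$ depends on how many messages each of them sends. Balle, Bell, Gasc\'on and Nissim (CCS 2020) obtained the mean squared error (MSE) of the central model with $O(1+\log(1/\delta)/\log n)$ messages per user, and never fewer than four. With two messages they obtained MSE $O_{\eps,\delta}(n^{1/9})$.

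We determine the trade-off between messages, error and $\delta$ in their model. For fixed $\eps$, every fixed $m\ge3$ and messages of polylogarithmic length, the optimal MSE with $m$ messages is $1+n(\log(1/\delta)/n)^{2m}$ up to polylogarithmic factors, for all $\delta\ge e^{-n}$. Three messages give MSE $(2+o(1))/\eps^2$, matching the Laplace mechanism, down to $\delta=\exp(-n^{5/6-o(1)})$, and the exponent $5/6$ is optimal. We also give a two-message protocol with MSE $O(\log(1/\delta)/\eps^2)$. Its dependence on $\delta$ is optimal among protocols whose analyzer adds up values attached to the messages, over the reals or modulo a large number.
\end{abstract}

\section{Introduction}

The shuffle model \cite{prochlo,EFM,CSU} places an anonymous channel between the users and an untrusted analyzer. Its most studied task is real summation: estimate $\sum_i x_i$, where user $i$ holds $x_i\in[0,1]$. A trusted curator achieves MSE $2/\eps^2$ with the Laplace mechanism \cite{DMNS}, while the local model requires MSE $\Omega_\eps(n)$ \cite{BNO,CSS}. With one shuffled message per user, the optimal dependence on $n$ is $n^{1/3}$ \cite{blanket}.

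Write $L=\ln(1/\delta)$. The main theorem of Balle et al.\ \cite{BBGN} gives an $(\eps,\delta)$-private protocol with MSE $O(1/\eps^2)$ and $O(1+L/\log n)$ messages per user. Ghazi et al.\ \cite{GMPV} obtained the same bound independently. Both papers analyze the additive sharing protocol of Ishai et al.\ \cite{IKOS}. The number of messages is at least four. It is unbounded when $\delta$ is negligible in $n$, and it is polynomial in $n$ when $\delta=\exp(-n^{\Omega(1)})$.

These analyses show that the shuffled shares are statistically secure with parameter $\sigma\approx L$. Statistically secure summation requires $\Omega(\sigma/\log(\sigma n))$ messages \cite{GMPV}, so that route cannot be improved by much. We show that differential privacy needs far fewer messages, and we determine how many.

\subsection{Our Contributions}

Our first contribution is a protocol for each fixed $m\ge3$ in which every user sends exactly $m$ messages of $O(\log n)$ bits. For fixed $\eps,\zeta\in(0,1]$ it has
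\begin{equation}\label{eq:intro}
\mse\le\frac{2+\zeta}{\eps^2}+n\left(\frac{L\cdot\mathrm{polylog}\,n}{n}\right)^{2m}
\end{equation}
(Theorem~\ref{thm:main}). Thus $m$ messages give the accuracy of the Laplace mechanism whenever $L\le n^{1-1/(2m)}/\mathrm{polylog}\,n$. For example, at $\delta=\exp(-n^{0.8})$ we use three messages, where \cite{BBGN} uses $n^{0.8-o(1)}$.

Our second contribution is a matching lower bound. It holds for arbitrary randomizers and analyzers in the model of \cite{BBGN}. It shows that the second term of \eqref{eq:intro} is necessary, up to polylogarithmic factors, for messages of polylogarithmic length (Theorem~\ref{thm:lower}). For $\delta=\exp(-n^\beta)$ with $3/4<\beta<1$, the number of such messages needed for constant error is therefore exactly $\lceil 1/(2-2\beta)\rceil$, provided $1/(2-2\beta)$ is not an integer.

Our third contribution concerns two messages. Balle et al.\ asked whether their bound $O_{\eps,\delta}(n^{1/9})$ is tight, and whether constant error requires more than two messages. We obtain MSE $O(L/\eps^2)$ (Theorem~\ref{thm:two}), so for fixed $\delta$ both answers are negative. When $\delta\to0$ the second answer changes, at least for a natural class of analyzers that includes those of \cite{BBGN}. We call these analyzers additive, and we show that with two messages they have MSE $\Omega(\min\{n,L/\eps\})$ (Theorem~\ref{thm:twolower}). Within this class, the optimal number of messages at $\delta=1/\mathrm{poly}(n)$ is three.

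\subsection{Closest Earlier Work}

Ghazi et al.\ \cite{GKMPS}, extending \cite{GKMP}, already avoid the lower bound for statistical security by analyzing privacy directly. They achieve MSE $(2+\zeta)/\eps^2$ with $1+\tilde O_{\eps,\zeta}(L/\sqrt n)$ messages \emph{in expectation}. This average is smaller than our message count when $L\ll\sqrt n$. However, the number of messages a user sends is random and unbounded, and even the average grows polynomially once $L\ge n^{1/2+\Omega(1)}$. We use their idea of hiding a histogram with noise that generates all changes of total value zero. We have to fit that noise and the input into the same $m$ messages, and we have to tolerate the absence of some of the noise.

Our lower bounds build on two earlier ideas. Ghazi et al.\ \cite{pure} compare moment generating functions to prove lower bounds under pure privacy. Chen et al.\ \cite{CGKM} show that an $m$-message randomizer is approximately dominated by a fixed distribution, with factor $e^\eps(en)^m$. For parallel shufflers and short messages we reduce this factor to about $(n/L)^m$.

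\subsection{Other Related Work}

With a single shuffler, pure privacy and constant error are possible with polylogarithmically many messages \cite{pure,GKM}. Harrison and Manurangsi \cite{HM} improve the error of \cite{BBGN} for large $\eps$, with the same dependence of the message count on $\delta$. We consider only $\eps\le1$.

\section{The Shuffle Model of Differential Privacy}

\subsection{The Shuffle Model}

We use the model of \cite{BBGN}. An $m$-message protocol consists of a randomizer $\mathcal R:[0,1]\to\cY^m$ and an analyzer. Users run $\mathcal R$ independently. The message in \emph{slot} $s\in[m]$ goes through the $s$th of $m$ independent shufflers.

Let $[y]_s$ be the unit vector indexed by $(s,y)$. For a tuple $\vec y$, let $[\vec y]=\sum_s[y_s]_s$. The view of the analyzer is equivalent to the histogram $\cV(\vec x)=\sum_i[\mathcal R(x_i)]$.

Write $H\preceq_{\gamma,\delta}H'$ if $\Pr[H\in E]\le e^\gamma\Pr[H'\in E]+\delta$ for every event $E$. The relation is preserved when a fixed vector is added to both sides. A chain of such relations with parameters $(\gamma_j,\delta_j)$ gives one with parameters $\gamma=\sum_j\gamma_j$ and $e^\gamma\sum_j\delta_j$.

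\begin{definition}
A protocol is $(\eps,\delta)$-DP if $\cV(\vec x)\preceq_{\eps,\delta}\cV(\vec x')$ whenever $\vec x$ and $\vec x'$ differ in one coordinate.
\end{definition}

Throughout, $n\ge8$, $0<\eps\le1$ and $L=\ln(1/\delta)\ge1$. The number $m$ is fixed. Constants $c,C>0$, and those hidden by asymptotic notation, depend only on $m$ unless indicated otherwise. We use the Chernoff bound in this form: for $0<\eta\le1$, a binomial variable with mean $\mu$ is at least $(1+\eta)\mu$ with probability at most $e^{-\eta^2\mu/3}$, and the same bound holds for being at most $(1-\eta)\mu$.

\subsection{Observations About the Model}

\paragraph{Single shuffler protocols.} Labeling messages with their slots lets one shuffler simulate $m$ shufflers. Our protocols therefore also work with a single shuffler. Our lower bounds are proved for parallel shufflers only.

\paragraph{Additive analyzers.} An analyzer is \emph{additive} if there are functions $h_s:\cY\to\mathbb R$ and a real modulus $\mathfrak q\ge n$ such that its output is congruent to $\sum_i\sum_s h_s(y_{i,s})$ modulo $\mathfrak q$. Here $y_{i,s}$ is the message of user $i$ in slot $s$. An ordinary debiased sum is additive, with any modulus. So is the modular decoder of \cite{BBGN,GMPV}. All protocols in this paper have additive analyzers.

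\section{Private Summation in the Shuffle Model}

The MSE of a protocol is the supremum over $\vec x\in[0,1]^n$ of the expected squared difference between its output and $\sum_i x_i$. Let $\rnd(t)$ denote the unbiased random rounding of $t$ to an adjacent integer. Its variance is at most $1/4$. Table~\ref{tab} compares the known bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
Reference & MSE & Messages per user\\\hline
\cite{blanket} & $O_{\eps,\delta}(n^{1/3})$ & $1$\\
\cite{BBGN} & $O_{\eps,\delta}(n^{1/9})$ & $2$\\
\cite{BBGN,GMPV} & $O(1/\eps^2)$ & $O(1+L/\log n)$, at least $4$\\
\cite{GKMPS} & $(2+\zeta)/\eps^2$ & $1+\tilde O_{\eps,\zeta}(L/\sqrt n)$ on average, unbounded\\
\cite{pure} (one shuffler, $\delta=0$) & $O_\eps(1)$ & $O_\eps(\log^3n)$\\\hline
Theorem~\ref{thm:two} & $O(L/\eps^2)$ & $2$\\
Theorem~\ref{thm:twolower} & $\Omega(\min\{n,L/\eps\})$ & $2$, additive analyzer\\
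Theorem~\ref{thm:main} & $(2+\zeta)/\eps^2+\tilde O_{\eps,\zeta}(n(L/n)^{2m})$ & $m\ge3$\\
Theorem~\ref{thm:lower} & $\tilde\Omega(n(L/n)^{2m})$ & $m\ge1$, polylogarithmic length
\end{tabular}
\caption{Bounds for real summation with $L=\ln(1/\delta)\le n$. Tildes hide factors polylogarithmic in $n$. The theorems give the exact parameter ranges.}\label{tab}
\end{table}

\subsection{Our Results}

\paragraph{Two messages.} Most users put their rounded input in the first slot. We arrange its possible values in a tree. A few users instead send a random endpoint of a tree edge, and use the second slot to correct their contribution. Most edges are short, so this adds little variance. The corrections need only weak protection, because any given user is unlikely to send one.

\paragraph{Three or more messages.} Users send additive shares of a noisy input. The shares are integers of magnitude at most $Q$, where $Q$ is close to the precision of the input. We show that transferring value between two users changes the probability of any set of views by a factor $1+o(1)$, apart from a tiny additive error.

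The obstruction is an unusually large number of copies of particular messages. With probability about $e^{-L}$, each message of a chosen tuple appears about $L$ times, up to logarithmic factors. This changes the likelihood ratio by about $Q(L/n)^m$. The upper bound shows that nothing worse happens for our sharing scheme. The lower bound shows that every protocol has this obstruction. Hence the attainable precision is about $(n/L)^m$, and the rounding error is about $n(L/n)^{2m}$.

\section{Two-Message Protocol}\label{sec:two}

Let $V=C_0L/\eps^2$ for a large absolute constant $C_0$, and let $k=n/V$. Let $p$ be the least power of two with $p\ge\sqrt k$, and let $q=\lceil k^{1/3}\rceil$.

For $a\in\{1,\dots,p\}$, write the largest power of two dividing $a$ as $p2^{-j(a)}$, and put $a^-=a-p2^{-j(a)}$. The edges $\{a,a^-\}$ form a tree on $\{0,\dots,p\}$. Call $j(a)$ the level of the edge. Level $j$ has at most $2^j$ edges. The path from any vertex to $0$ uses each level at most once.

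A user with input $x$ chooses one of the following modes.
\begin{itemize}
\item \emph{Edge $a$}, with probability $(j(a)+1)^5V/n$ for each $a$. Send $a$ or $a^-$, by a fair coin, in slot 1. Independently send $\rnd\big(q(x-\frac{a+a^-}{2p})\big)$ in slot 2.
\item \emph{Dummy}, with probability $V/n$. Send $(0,0)$.
\item \emph{Blanket}, with probability $V/n$. Send $(0,b)$ with $b$ uniform in $\{-q,\dots,q\}$.
\item \emph{Plain}, with the remaining probability. Send $(\rnd(px),0)$.
\end{itemize}
The analyzer outputs $(1-2V/n)^{-1}\sum_i(y_{i,1}/p+y_{i,2}/q)$.

\begin{theorem}\label{thm:two}
There is an absolute constant $C$ such that, for $n\ge CL/\eps^5$, this protocol is $(\eps,\delta)$-DP and unbiased, and has MSE $O(L/\eps^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:two}. It uses binomial noise \cite{DKMMN}, the privacy blanket \cite{blanket}, and a privacy budget that decreases with the significance of a binary digit, as in \cite{pure}.

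\section{Constant Error from Multiplicatively Secure Summation}

\subsection{Secure Exact Summation}

A \emph{sharing scheme} with input bound $U$ maps each integer $z\in[-U,U]$ to a random tuple of $m$ integers with sum $z$. We replace statistical security with the following notion.

\begin{definition}
A sharing scheme is $(\gamma,\delta_1)$-\emph{secure} for $n$ users if $\cV(\vec z)\preceq_{\gamma,\delta_1}\cV(\vec z')$ whenever the input vectors $\vec z,\vec z'$ have the same sum and differ in two coordinates.
\end{definition}

\subsection{Distributed Noise Addition}

Balle et al.\ divide discrete Laplace noise among the users with P\'olya variables, following \cite{GX}. We need two more properties. Each user's noise must be bounded, with a bound that does not grow with $L$. It must also be possible to shift the total noise by changing the noise of only a few users, since security degrades with the number of changed inputs.

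A geometric variable with parameter $\alpha$ is a Poisson sum of jumps, where size $j$ occurs at rate $\alpha^j/j$. We taper these rates and give each user at most one jump. Fix an integer precision $p\ge1$ and numbers $\eps_0,\kappa>0$ with $\eps_0+3\kappa\le1$. Let $T$ be the least integer with $T\ge3$ and
\begin{equation}\label{eq:T}
8npT\,e^{-\kappa(T-2)}\le\kappa .
\end{equation}
Then $T=O(\ln(np/\kappa)/\kappa)$. Put $\alpha=e^{-\eps_0/p}$ and $W=(2T-1)p$. For $1\le j\le W$ define
\[
\tau_j=e^{-\kappa\max\{0,\,j/p-T\}},\qquad \lambda_j=\frac{\alpha^j\tau_j}{j},\qquad\text{and let}\quad \lambda=\sum_{j=1}^W\lambda_j\le1+\ln W .
\]
User $i$ draws $J_i$ with $\Pr[J_i=0]=n/(n+2\lambda)$ and $\Pr[J_i=j]=\Pr[J_i=-j]=\lambda_j/(n+2\lambda)$.

\subsection{Private Summation}

User $i$ applies a sharing scheme to $z_i=\rnd(px_i)+J_i$. Note that $|z_i|\le2pT$. The analyzer adds all messages and divides by $p$.

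\begin{lemma}\label{lem:reduction}
Let $\gamma=\kappa/(3+2\ln p)$ and $K=4\lambda+L+1$, and assume $K+p\le\gamma n/2$. Suppose the sharing scheme has input bound $U\ge2pT$ and is $(\gamma,\delta/(5n))$-secure. Then the protocol is $(\eps_0+3\kappa,\delta)$-DP and unbiased, and has MSE at most $2/\eps_0^2+n/(4p^2)$.
\end{lemma}

The proof is in Appendix~\ref{app:noise}.

\section{Communication Efficient Secure Summation}\label{sec:sharing}

Let $m\ge3$, let $U$ be a power of two, and let $D$ be an integer with $1\le D\le U$. Put
\[
Q=16U,\qquad \cY=\{-Q,\dots,Q\},\qquad R=1+\log_2U,\qquad B=Q/D .
\]
A \emph{step} is a triple $(s,y,u)$ with $s\in[m]$, $u\in\{1,2,4,\dots,U\}$ and $y,y+u\in\cY$. Its \emph{size} is $u$. A \emph{switch} is a tuple $g=(s,y,u,t,w)$ such that $(s,y,u)$ is a step, $t\in[m]\setminus\{s\}$, and
\[
w\in\{-8U,8U\}+\{0,\dots,D-1\},\qquad |y+w|\le10U .
\]
To share $z$, a user proceeds as follows.
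\begin{enumerate}
\item Choose a uniformly random switch $(s,y,u,t,w)$.
\item Toss a fair coin, and accordingly put $(y+u,w)$ or $(y,w+u)$ in slots $(s,t)$.
\item Fill the other $m-2$ slots with a uniform tuple in $\cY^{m-2}$ with sum $z-y-w-u$.
\end{enumerate}
The last sum has magnitude at most $12U=3Q/4$, so such a tuple exists. The parameter $D$ limits the number of switches, so that a typical switch is chosen by many users.

\begin{theorem}[Multiplicative security]\label{thm:secure}
There are constants $C_1,c_1>0$ such that, if $0<\gamma\le1$ and $n\ge C_1R^4QD/\gamma^2$, this scheme is $(\gamma,\delta_1)$-secure with
\[
\delta_1=Q^{C_1}\exp\left(-\frac{c_1\gamma^3\,n}{BR^4\,Q^{1/m}}\right).
\]
\end{theorem}

Together with Lemma~\ref{lem:reduction}, this gives our main result.

\begin{theorem}\label{thm:main}
For each $m\ge3$ there is a constant $C$ with the following property. Let $\eps,\zeta\in(0,1]$ and $A=\ln(n)/(\eps\zeta)$, and suppose $1\le L\le n/A^C$. Then there is an unbiased $(\eps,\delta)$-DP protocol for real summation in which each user sends $m$ messages of $O(\log n)$ bits, and
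\[
\mse\le\frac{2+\zeta}{\eps^2}+n\left(\frac{A^CL}{n}\right)^{2m}.
\]
\end{theorem}

\begin{proof}
Take $\kappa=\eps\zeta/24$, $\eps_0=\eps-3\kappa$, and
\[
p=\min\left\{\big\lceil\sqrt{n/\zeta}\,\big\rceil,\ \big\lfloor (n/(A^CL))^m\big\rfloor\right\}.
\]
Let $\gamma$ and $K$ be as in Lemma~\ref{lem:reduction}. Let $U$ be the least power of two with $U\ge2pT$, and let $D=\min\{U,\lfloor\gamma^2n/(C_1R^4Q)\rfloor\}$.

Below, exponents written $O(1)$ do not depend on $C$. We have $A\ge2$, $n\ge A^C$ and $1\le p\le A\sqrt n$. Hence $T,R,\lambda,1/\gamma\le A^{O(1)}$ and $Q\le pA^{O(1)}\le\sqrt nA^{O(1)}$. For large $C$ it follows that $D\ge1$, $B\le A^{O(1)}$ and $K+p\le\gamma n/2$. Theorem~\ref{thm:secure} applies, and for large $C$ it gives
\[
\ln\frac1{\delta_1}\ge\frac{n}{A^{O(1)}p^{1/m}}-O(\ln n)\ge A^{C-O(1)}L-O(\ln n)\ge L+\ln(5n).
\]
Lemma~\ref{lem:reduction} now gives $(\eps,\delta)$-DP. For the error, $2/\eps_0^2=2(1-\zeta/8)^{-2}/\eps^2\le(2+3\zeta/4)/\eps^2$, and $n/(4p^2)\le\max\{\zeta/4,\ n(A^CL/n)^{2m}\}$.
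\end{proof}

\subsection{Proof Outline}

The proof of Theorem~\ref{thm:secure} converts an execution on $\vec z$ into an execution on $\vec z'$ with the same view. We assemble it here from three lemmas proved in Appendix~\ref{app:secure}.

\begin{proof}[Proof of Theorem~\ref{thm:secure}]
It suffices to obtain a multiplicative factor $1+O(\gamma)$ for all sufficiently small $\gamma$, and then to rescale $\gamma$ by a constant. Suppose $\vec z$ and $\vec z'$ differ at users 1 and 2. Let $Y$ and $Y'$ be the histograms of the messages of these two users under $\vec z$ and $\vec z'$. Let $\omega$ record the random choices of the other users, and let $H(\omega)$ be their histogram.

Appendix~\ref{app:secure} defines a set of \emph{typical} $\omega$ and a weight $\Lambda(\omega)$. Lemma~\ref{lem:explain} shows that for every event $E$,
\[
\Pr[H(\omega)+Y\in E,\ \omega\text{ typical}]\le(1+O(\gamma))\,\Ex\big[\Lambda(\omega)\one\{H(\omega)+Y'\in E\}\big].
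\]
By Lemma~\ref{lem:weight}, $\Lambda\le1+O(\gamma)$ on typical $\omega$, and $\Lambda\le Q^{O(1)}$ always. Therefore
\[
\Pr[\cV(\vec z)\in E]\le(1+O(\gamma))\Pr[\cV(\vec z')\in E]+Q^{O(1)}\Pr[\omega\text{ is not typical}].
\]
Lemma~\ref{lem:typical} bounds the last probability by $O(1)\cdot\exp(-\Omega(\gamma^3n/(BR^4Q^{1/m})))$.
\end{proof}

\section{Lower Bounds}

Both theorems in this section are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
For each $m\ge1$ there is $c>0$ with the following property. Every $(\eps,\delta)$-DP protocol for real summation with $m$ messages of $b\ge1$ bits, where $L\ge5mb$, has
\[
\mse\ge c\,n\min\left\{1,\frac{L}{bn}\right\}^{2m}.
\]
\end{theorem}

\begin{theorem}\label{thm:twolower}
There is an absolute constant $c>0$ such that, for $\delta\le c\eps^4$, every $(\eps,\delta)$-DP two-message protocol with an additive analyzer has $\mse\ge c\min\{n,L/\eps\}$. This holds for messages of any length, and even when inputs are restricted to $\{0,1\}$.
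\end{theorem}

\begin{corollary}
Fix $\eps\in(0,1]$, let $n\to\infty$, and allow messages of polylogarithmic length.
\begin{enumerate}
\item For fixed $m\ge3$ and $1\le L\le n$, the optimal MSE is $\tilde\Theta(1+n(L/n)^{2m})$.
\item Let $L=n^\beta$, where $3/4<\beta<1$ and $1/(2-2\beta)\notin\mathbb Z$. The least number of messages giving MSE $O(1)$ is $\lceil1/(2-2\beta)\rceil$.
\item Let $L\to\infty$. For additive analyzers, the optimal two-message MSE is $\Theta_\eps(\min\{n,L\})$. If also $L\le n^{5/6-\Omega(1)}$, they need exactly three messages for MSE $O(1)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:two}, \ref{thm:main}, \ref{thm:lower} and~\ref{thm:twolower}. Two observations cover the ends of the range of $L$. Randomized response applied to $\rnd(x)$ has MSE $O_\eps(n)$ and $\delta=0$. Also, every $(1,1/e)$-DP protocol has MSE $\Omega(1)$, since otherwise thresholding its output at $1/2$ would distinguish neighboring inputs with sums $0$ and $1$.
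\end{proof}

\section{Discussion}

Three messages per user suffice for the accuracy of the Laplace mechanism far beyond the usual choices of $\delta$. Each further message extends the range of $\delta$ by an amount that we have determined up to polylogarithmic factors in $L$. These results are asymptotic. The constants and logarithmic factors in Theorem~\ref{thm:main} are large, and we do not claim an improvement over the concrete parameters of \cite{BBGN} for moderate $n$.

\emph{Dishonest users.} In the protocol of Theorem~\ref{thm:main}, any valid tuple contributes at most $mQ/p=O(\log(n)/(\eps\zeta))$ in magnitude to the estimate. In the modular protocol of \cite{BBGN}, one user can move the estimate by $\Theta(n)$.

\emph{Open questions.} We do not know whether Theorem~\ref{thm:twolower} holds for arbitrary analyzers. For those we exclude constant error with two short messages only when $L\ge n^{3/4}\,\mathrm{polylog}\,n$. It also remains open to close the factor $1/\eps$ between the two-message bounds, and to determine the trade-off for a single shuffler.

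\appendix

\section{Analysis of the Two-Message Protocol}\label{app:two}

We use a standard likelihood calculation for binomial noise.

\begin{lemma}\label{lem:binomial}
Let $H$ be the histogram of a set of independent users. Suppose each user selects option $0$ with probability $\rho_0$, option $1$ with probability $\rho_1$, and neither otherwise. Suppose also that, with the user's remaining randomness fixed, changing option $0$ to option $1$ adds a fixed vector $v$ to $H$. Let $N_0,N_1$ count the users selecting each option. Then $H+v\preceq_{\gamma,\delta'}H$, where $\delta'=\Pr[(N_1+1)\rho_0>e^\gamma N_0\rho_1]$.
\end{lemma}

\begin{proof}
Condition on the set of users who select one of the two options, and on all remaining randomness. Then $H=H_0+N_1v$ for a fixed $H_0$, and $N_1$ is binomial. If $f$ is its mass function, then $f(N_1)/f(N_1+1)=(N_1+1)\rho_0/(N_0\rho_1)$. Sum over the outcomes where this ratio is at most $e^\gamma$, and average over the conditioning.
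\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We choose $C_0$ first and then $C$. Thus $k\ge C'/\eps^3$ for a constant $C'$ as large as we wish. The probability of a mode other than plain is $w=O(k^{-1/2}\log^5k)$. In particular, the mode probabilities are valid.

\emph{Accuracy.} Let $S=y_1/p+y_2/q$ be the contribution of a user with input $x$. Its mean is $x$ in the plain and edge modes, and $0$ otherwise. So the output is unbiased. Moreover,
\[
n\,\mathrm{Var}(S)\le n\,\Ex(S-x)^2\le\frac n{4p^2}+V\sum_{j\ge0}2^j(j+1)^54^{-j}+\frac{nw}{4q^2}+8V=O(V),
\]
because $p^2\ge k$ and $kw/q^2=O(1)$. Debiasing changes the variance by a constant factor.

\emph{The first slot.} Fix a user and let $H$ be the histogram of the others. For an edge $\{a,a^-\}$ of level $j$, apply Lemma~\ref{lem:binomial} to the two outcomes of its coin, in either order, with $\gamma_j=\eps/(8(j+1)^2)$. Both counts have mean $\mu_j\ge V(j+1)^5/4\ge4/\gamma_j$. If $N_1\le(1+\gamma_j/4)\mu_j$ and $N_0\ge(1-\gamma_j/4)\mu_j$, then $(N_1+1)/N_0\le e^{\gamma_j}$. The additive error is therefore at most $2e^{-\gamma_j^2\mu_j/48}$.

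For large $C_0$, these errors sum over $j$ to at most $\delta/100$. Also $\sum_j\gamma_j\le\eps/4$. Following the tree from $a$ to $0$ and then to $a'$ gives
\[
H+[a]_1\preceq_{\eps/2,\,\delta/20}H+[a']_1\qquad\text{for all }a,a'\in\{0,\dots,p\}.
\]

\emph{The second slot.} Let option $0$ be the dummy mode, and option $1$ the blanket mode with value $b$. Then $\rho_0/\rho_1=2q+1$. The Chernoff bound gives $\Pr[N_0<V/2]\le\delta/50$. Since $\Ex e^{N_1}\le e^{V/q}$, we also have $\Pr[N_1>V/q+L+4]\le\delta/50$. Lemma~\ref{lem:binomial} yields
\[
H+[b]_2\preceq_{\ln\Gamma,\,\delta/20}H+[0]_2,\qquad\text{where }1\le\Gamma=O(1+q\eps^2).
\]

\emph{Both slots.} Fix an event $E$ and let $P=\min_{a'}\Pr[H+[a']_1+[0]_2\in E]$. Whatever input the fixed user holds, conditioning on its mode and messages gives
\[
(1-w)P\le\Pr[\cV\in E]\le e^{\eps/2}(1+w\Gamma)P+\delta .
\]
For large $C'$ we have $w\Gamma=O((k^{-1/2}+\eps^2k^{-1/6})\log^5k)\le\eps/8$. Thus $(1+w\Gamma)/(1-w)\le e^{\eps/2}$, and privacy follows.
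\end{proof}

\section{Private Summation from Secure Summation}\label{app:noise}

We encode the positive jumps by their partial sums. This is the representation behind the Feller coupling for the cycles of a random permutation \cite{ABT}.

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
The noise is symmetric, and its total variance is at most $2\sum_{j\ge1}j\alpha^j=2\alpha/(1-\alpha)^2\le2p^2/\eps_0^2$. Rounding adds variance at most $n/4$. This proves the accuracy claims.

For privacy, condition on the rounded inputs $\vec r,\vec r'$ of two neighboring datasets, coupled so that they differ at only one user. Let $d=\sum_i(r_i-r_i')$. The case $d=0$ is trivial. We assume $1\le d\le p$; for negative $d$, exchange the roles of positive and negative jumps. Fix an event $E$. Let $\Phi(\vec J)$ and $\Phi'(\vec J)$ be its probabilities when the users share $\vec r+\vec J$ and $\vec r'+\vec J$, respectively.

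\emph{Ordering the jumps.} Randomly order the users with positive noise, from last to first. At each stage choose a remaining user with probability proportional to its jump. Let $\xi$ consist of $\vec J$ and this order. Write the positive jumps in order as $j_1,\dots,j_k$, their partial sums as $s_1<\dots<s_k$, and their total as $N$. Given $\vec J$, the order has probability $\prod_ij_i/s_i$. So $\xi$ has probability
\begin{equation}\label{eq:pi}
\pi(\xi)=c(\xi)\,\alpha^N\prod_{i=1}^k\frac{\tau_{j_i}}{n\,s_i},
\end{equation}
where $c(\xi)$ depends only on the negative jumps.

Call $\xi$ \emph{sparse} if at most $K$ users have nonzero noise. The number $Z$ of such users satisfies $\Ex e^Z\le e^{4\lambda}$, so $\xi$ is sparse except with probability $\delta/e$.

\emph{Shifting the total.} We map each sparse $\xi$ to a random $\xi'$ with positive total $N+d$ and the same negative jumps. The first $k$ users of the order keep their positions. Some number $h\le p$ of positions are appended, and they are assigned to distinct, uniformly random users whose noise was zero. Each assignment has at least $n-K-p\ge e^{-\gamma}n$ choices. Let $P(\xi,\xi')$ denote the transition probability.

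\emph{Case 1: $k=0$ or $j_k\le W-p$.} Choose $F\subseteq\{\max(N,1),\dots,N+d-1\}$ by including each $t$ independently with probability $1/(t+1)$. By telescoping, a given set $F$ has probability
\[
\frac{\max(N,1)}{N+d}\prod_{t\in F}\frac1t .
\]
Delete the last partial sum, if there is one, and append the elements of $F\cup\{N+d\}$ as partial sums. Then $h=|F|$ if $k\ge1$, and $h=|F|+1$ if $k=0$. In both situations $h\le d$ and $\Ex[h\mid\xi]\le1+\ln p$.

The $k$th jump grows by at most $d$. It stays at most $W$, and its factor $\tau$ decreases by a factor of at most $e^\kappa$. The appended jumps are at most $d$ and have $\tau=1$. Comparing with \eqref{eq:pi} gives
\begin{equation}\label{eq:case1}
\pi(\xi)P(\xi,\xi')\le e^{\eps_0+\kappa}e^{\gamma h}\pi(\xi').
\end{equation}
Within this case $\xi'$ determines $\xi$: its total determines $N$, and its partial sums below $N$ are $s_1,\dots,s_{k-1}$.

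\emph{Case 2: $j_k>W-p$.} Replace $j_k$ by the two jumps $\lfloor(j_k+d)/2\rfloor$ and $\lceil(j_k+d)/2\rceil$, so $h=1$. Both are at most $pT$ and have $\tau=1$, whereas $\tau_{j_k}\le e^{-\kappa(T-2)}$. The partial sum $N$ is replaced by two partial sums that are at most $2N$, and $4N\le8npT$. By \eqref{eq:T} and \eqref{eq:pi},
\begin{equation}\label{eq:case2}
\pi(\xi)P(\xi,\xi')\le\kappa\,e^{\eps_0}e^{\gamma h}\pi(\xi').
\end{equation}
Within this case too $\xi'$ determines $\xi$, by merging its last two jumps and subtracting $d$.

\emph{Comparing the views.} The vectors $\vec r+\vec J$ and $\vec r'+\vec J'$ have the same sum and differ in at most $h+2$ coordinates. Repeatedly transfer value from a coordinate that is too large to one that is too small, until one of the two is correct. This joins the vectors by at most $h+1\le n$ transfers inside $[-U,U]^n$. Security gives
\[
\Phi(\xi)\le e^{\gamma(h+1)}\big(\Phi'(\xi')+\delta/5\big).
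\]
By Jensen's inequality and the choice of $\gamma$, every sparse $\xi$ satisfies $\Ex[e^{-\gamma(2h+1)}\mid\xi]\ge e^{-\kappa}$. Each $\xi'$ arises at most once in each case, so \eqref{eq:case1} and \eqref{eq:case2} give
\begin{align*}
e^{-\kappa}\sum_{\xi\text{ sparse}}\pi(\xi)\Phi(\xi)
&\le\sum_{\xi\text{ sparse}}\sum_{\xi'}\pi(\xi)P(\xi,\xi')e^{-\gamma h}\big(\Phi'(\xi')+\delta/5\big)\\
&\le e^{\eps_0}(e^\kappa+\kappa)\big(\Ex\Phi'+\delta/5\big).
\end{align*}
Since $e^\kappa+\kappa\le e^{2\kappa}$, we conclude that $\Ex\Phi\le e^{\eps_0+3\kappa}\Ex\Phi'+e\delta/5+\delta/e\le e^{\eps_0+3\kappa}\Ex\Phi'+\delta$.
\end{proof}

\section{Proof of Secure Summation}\label{app:secure}

We keep the notation of Section~\ref{sec:sharing}. We assume that $\gamma$ is below a small constant and that $n\ge C_1R^4QD/\gamma^2$ for a large constant $C_1$.

\subsection{The distribution of the shares}

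Take any step $(s,y,u)$, any $t\ne s$ and any $a\in\{0,\dots,D-1\}$. These extend to a switch with
\begin{equation}\label{eq:w}
w=a-8U\ \text{ if }y\ge0,\qquad w=a+8U\ \text{ if }y<0 .
\end{equation}
If $0\le y<U$, both values of $w$ give switches. There are $\Theta(RQ)$ steps, so the number of switches is $G=\Theta(RQD)$.

A \emph{cell} is a switch together with an outcome of its coin. Each user chooses uniformly among the $2G$ cells. Let $P_z$ be the distribution of the tuple sharing $z$, and let $P_{z,s}$ be its marginal in slot $s$.

\begin{lemma}\label{lem:marginals}
For every input $z$:
\begin{enumerate}
\item $P_{z,s}(y)=\Omega(1/(RQ))$ for all $s\in[m]$ and $y\in\cY$.
\item Every tuple has probability $O(B/Q^{m-1})$.
\item Every assignment of values to a proper subset $S$ of the slots has probability $O(B/Q^{|S|})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $y$ is an endpoint of a step of size one in slot $s$. Hence at least $D$ cells put $y$ in that slot, which proves the first claim.

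For the second, a tuple is compatible with at most $2m^2R$ cells, since $s,t,u$ and the coin determine $y$ and $w$. Each cell has $\Omega(Q^{m-3})$ completions: choose $m-3$ entries of magnitude at most $Q/(4m)$ and solve for the last. So the tuple has probability $O(R/(GQ^{m-3}))=O(B/Q^{m-1})$.

For the third, sum over the at most $(2Q+1)^{m-1-|S|}$ extensions with total $z$.
\end{proof}

\subsection{Decomposition into switches}

The \emph{state} of a user consists of its cell and its tuple. To \emph{flip} a user is to reverse its coin while keeping the other $m-2$ slots. Flipping preserves the probability of the state. Define
\[
\partial(s,y,u)=[y+u]_s-[y]_s,\qquad v_g=\partial(s,y,u)-\partial(t,w,u)\quad\text{for }g=(s,y,u,t,w).
\]
A flip at switch $g$ changes the histogram by $v_g$ or $-v_g$, according to the cell.

Call a signed list $v=\sum_k\sigma_k[y_k]_{s_k}$, with $\sigma_k=\pm1$ and $y_k\in\cY$, \emph{balanced} if $\sum_k\sigma_ky_k=0$ and the signs in each slot sum to zero. The next lemma writes such a list in terms of switches without relying heavily on any one switch. A \emph{seed} is a pair $(o,a)\in\{0,\dots,U-1\}\times\{0,\dots,D-1\}$.

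\begin{lemma}\label{lem:decompose}
There are $M=O(R)$ and a rule that, given a seed and a balanced list $v$ with at most $6m^2$ terms, produces integers $c_g$ with $v=\sum_gc_gv_g$ and $\sum_g|c_g|\le M$.

Suppose the list is random, and $\mathcal G$ is an event with $\Pr[y_k=y,\ \mathcal G]\le\beta/Q$ for all $k,y$, where $\beta\ge1$. If the seed is uniform and independent of the list and $\mathcal G$ jointly, then $\Pr[c_g\ne0,\ \mathcal G]=O(\beta R/G)$ for every switch $g$.
\end{lemma}

\begin{proof}
By balance, $v=\sum_k\sigma_k([y_k]_{s_k}-[o]_{s_k})$. Write $y_k-o=\rho+jU$ with $0\le\rho<U$ and $|j|\le17$. Walk from $o$ to $y_k$ by adding the binary digits of $\rho$, lowest first, and then taking $|j|$ steps of size $U$ up or down. The walk stays in $\cY$. This writes $v$ as a signed sum of $O(R)$ step vectors whose signed sizes add to zero.

Next process $u=1,2,\dots,U/2$ in order. Let $b_u$ be the current signed number of steps of size $u$. The signed numbers for smaller sizes are already zero, so $b_u$ is even. Add $b_u/2$ times the expression
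\[
\partial(1,o,2u)-\partial(1,o,u)-\partial(1,o+u,u),
\]
which equals zero. The signed number of steps of size $u$ becomes zero. At the end the signed number of size $U$ is zero as well, because the signed sizes still add to zero. Carries are halved at each stage, so $\sum_u|b_u|$ is at most twice the original number of steps. Thus there are still $O(R)$ steps.

Since each size has signed count zero, we may replace every $\partial(s,y,u)$ by $\partial(s,y,u)-\partial(1,o,u)$. Choose a slot $t\notin\{1,s\}$, which exists because $m\ge3$, and take $w$ from \eqref{eq:w}. The difference equals $v_{(s,y,u,t,w)}-v_{(1,o,u,t,w)}$. This proves the first claim.

For the second, fix a step $(s,y,u)$. It lies on the walk to $y_k$ only if $y_k\equiv y\pmod u$ and, when $u<U$, also $y-u<o\le y$. For every $u$ this leaves at most $u(2Q/u+1)\le3Q$ pairs $(o,y_k)$. Each pair occurs together with $\mathcal G$ with probability at most $\beta/(QU)$. All other steps used above have $y\in\{o,o+u\}$, which has probability at most $2/U$. So the step is used, and $\mathcal G$ holds, with probability $O(\beta/Q)$. The steps do not depend on $a$, and a switch determines $a$. The probability for a given switch is therefore $O(\beta/(QD))=O(\beta R/G)$.
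\end{proof}

\subsection{Typical executions}

Let $N=n-2$. Let $\omega$ list the states of users $3,\dots,n$, let $\pi$ be its distribution, and let $y_{i,s}$ be the message of user $i$ in slot $s$. Set
\[
\mu=\frac N{2G},\qquad\eta=\frac\gamma M,\qquad\theta=\frac\gamma{BR^2},\qquad\Delta=\frac{\gamma}{BQ^{1/m}} .
\]
Our assumption on $n$ gives $\eta\mu\ge M+2m$ and $\eta^2\mu\ge6\ln(2G)$. Call a switch \emph{regular} in $\omega$ if each of its two cells contains between $(1-\eta)\mu$ and $(1+\eta)\mu$ users. Define the normalized counts and their excesses by
\[
X_s(y)=\frac1N\sum_{i=3}^n\frac{\one\{y_{i,s}=y\}}{P_{z_i,s}(y)},\qquad X_s^+(y)=\max\{0,X_s(y)-1-\gamma\}.
\]
Note that $\Ex X_s(y)=1$. Call $\omega$ \emph{typical} if at most $\theta G$ switches are irregular and $\sum_yX_s^+(y)\le\Delta Q$ for every slot $s$. Finally, define
\[
\Lambda(\omega)=\prod_{i=1}^2\ \sum_{\vec y}P_{z_i}(\vec y)\prod_{s=1}^mX_s(y_s).
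\]

\begin{lemma}\label{lem:typical}
The probability that $\omega$ is not typical is $O(1)\cdot\exp(-\Omega(\gamma^3n/(BR^4Q^{1/m})))$.
\end{lemma}

\begin{proof}
If more than $\theta G$ switches are irregular, then some $k=\lceil\theta G/2\rceil$ cells are all too full or all too empty. The total count in $k$ fixed cells is binomial with mean $k\mu\ge\theta N/4$. A union bound gives probability at most
\[
2(2G)^ke^{-\eta^2k\mu/3}\le2e^{-\eta^2k\mu/6}\le2e^{-\eta^2\theta N/24}.
\]
The exponent is $-\Omega(\gamma^3n/(BR^4))$.

Now fix a slot $s$ and a set $S\subseteq\cY$. By Lemma~\ref{lem:marginals}, $Z_S=\sum_{y\in S}X_s(y)$ is a sum of independent variables in $[0,b]$, one per user, with $b=O(RQ/n)$. Its mean is $|S|$. Hence $\Ex e^{tZ_S/b}\le e^{(t+t^2)|S|/b}$ for $0\le t\le1$. Taking $t=\gamma/2$ gives
\[
\Pr[Z_S\ge(1+\gamma)|S|+\Delta Q]\le\exp\left(-\frac{\gamma^2|S|}{4b}-\frac{\gamma\Delta Q}{2b}\right).
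\]
If $\sum_yX_s^+(y)>\Delta Q$, this event occurs for $S=\{y:X_s^+(y)>0\}$. Our assumption on $n$ gives $\gamma^2/(4b)\ge\ln|\cY|$, so $\sum_Se^{-\gamma^2|S|/(4b)}\le(1+1/|\cY|)^{|\cY|}\le e$. It remains to observe that $\gamma\Delta Q/b=\Omega(\gamma^2n/(BRQ^{1/m}))$ and to sum over the slots.
\end{proof}

\begin{lemma}\label{lem:weight}
Always $\Lambda(\omega)\le Q^{O(1)}$. If $\omega$ is typical, then $\Lambda(\omega)\le1+O(\gamma)$.
\end{lemma}

\begin{proof}
The first claim follows from $X_s(y)=O(RQ)$. For the second, substitute $X_s\le(1+\gamma)+X_s^+$ into either factor of $\Lambda$ and expand. Let $S$ be the set of slots that contribute $X_s^+$ to a term. The empty set contributes $(1+\gamma)^m$. By Lemma~\ref{lem:marginals}, a nonempty proper subset contributes $O(BQ^{-|S|}(\Delta Q)^{|S|})=O(B\Delta)=O(\gamma)$. The full set contributes $O(BQ^{1-m}(\Delta Q)^m)=O(BQ\Delta^m)=O(\gamma)$.
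\end{proof}

\subsection{Explaining the same view with different inputs}

\begin{lemma}\label{lem:explain}
For every event $E$,
\[
\Pr[H(\omega)+Y\in E,\ \omega\text{ typical}]\le(1+O(\gamma))\,\Ex\big[\Lambda(\omega)\one\{H(\omega)+Y'\in E\}\big].
\]
\end{lemma}

\begin{proof}
Draw $\omega$, $Y$ and $Y'$ independently. We regard $Y$ and $Y'$ also as lists of $2m$ messages, ordered by user and slot, and write $Y=\sum_{j=1}^{2m}[y_j]_{s_j}$. Run the following experiment.
\begin{enumerate}
\item Choose distinct \emph{helpers} $i_1,\dots,i_{2m}$ uniformly from $\{3,\dots,n\}$. Let $f_j$ be the state of $i_j$ in $\omega$. Replace it by a fresh state $f_j'$ for input $z_{i_j}$, conditioned on having $y_j$ in slot $s_j$.
\item Form $v=Y-Y'+\sum_j([f_j]-[f_j'])$, where $[f]$ is the histogram of the tuple in $f$. Cancel each message of $Y$ against its copy in $f_j'$. This leaves a balanced list with at most $6m^2$ terms. Apply Lemma~\ref{lem:decompose} with a fresh uniform seed to obtain $v=\sum_gc_gv_g$.
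\item Declare \emph{success} if every switch with $c_g\ne0$ is regular in $\omega$. In that case, for each such $g$, flip a uniformly random set of $|c_g|$ non-helpers from the appropriate cell, adding $c_gv_g$ to the histogram. There are enough of them, since $(1-\eta)\mu-2m\ge M$.
\end{enumerate}
On success, the resulting list of states $\omega^*$ satisfies
\begin{equation}\label{eq:same}
H(\omega^*)+Y'=H(\omega)+Y .
\end{equation}

\emph{Success is likely.} Condition on any typical $\omega$ and any $Y$. The list $v$ contains three kinds of message, and we bound the distribution of each with Lemma~\ref{lem:marginals}.
\begin{itemize}
\item A message of $Y'$ takes any given value with probability $O(B/Q)$.
\item An uncanceled message of $f_j'$ does so with probability $O(B/Q^2)/\Omega(1/(RQ))=O(BR/Q)$. Here we use that two slots form a proper subset of $[m]$.
\item The message of $f_j$ in slot $s$ equals $y$ with probability $N^{-1}\sum_i\one\{y_{i,s}=y\}\le O(B/Q)X_s(y)$.
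\end{itemize}
Let $\mathcal G$ be the event that every message $(s,y)$ in the states $f_j$ has $X_s(y)\le3$. When $X_s(y)>3$ we have $X_s(y)\le3X_s^+(y)$. So $\mathcal G$ fails with probability $O(B\Delta)=O(\gamma)$. Apply Lemma~\ref{lem:decompose} with $\beta=O(BR)$, and take a union bound over the irregular switches. This gives
\begin{equation}\label{eq:success}
\Pr[\text{failure}\mid\omega,Y]\le O(\gamma)+\theta G\cdot O(BR^2/G)=O(\gamma).
\end{equation}

\emph{The distribution of the result.} Remove the previous conditioning. Instead fix $Y$, $Y'$, the helpers, their old and new states, and the seed. These determine the $c_g$. The states of the non-helpers still have their original product distribution.

Fix final states for the non-helpers that can result from a success. Let $n_g$ be the number of non-helpers in the source cell of $g$ before flipping, and $n_g'$ the number in its destination cell afterwards. Both numbers are determined by the final states. At most $\prod_g\binom{n_g'}{|c_g|}$ initial configurations lead to these final states. Each has the same prior probability as the final configuration, and leads to it with probability at most $\prod_g\binom{n_g}{|c_g|}^{-1}$. By regularity,
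\[
\prod_g\frac{\binom{n_g'}{|c_g|}}{\binom{n_g}{|c_g|}}\le\left(\frac{(1+\eta)\mu+M}{(1-\eta)\mu-2m-M}\right)^M\le\left(\frac{1+2\eta}{1-2\eta}\right)^M=1+O(\gamma).
\]
So the probability of success with these final states is at most $1+O(\gamma)$ times their prior probability. This bound does not depend on the seed or on the old states of the helpers, and we average over both.

The conditional probability that helper $i_j$ receives a given new state is its prior probability multiplied by $\one\{y_{i_j,s_j}=y_j\}/P_{z_{i_j},s_j}(y_j)$, evaluated at that state. Average the product of these factors over the helpers. Dropping the requirement that they be distinct bounds the average by
\[
\frac{N^{2m}}{N(N-1)\cdots(N-2m+1)}\prod_{j=1}^{2m}X_{s_j}(y_j),
\]
with the $X_s$ evaluated at the final states. The prefactor is $1+O(1/N)=1+O(\gamma)$. Averaging the product over $Y$ gives $\Lambda$. Hence, for every list of states $\bar\omega$,
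\begin{equation}\label{eq:law}
\Pr[\text{success},\ \omega^*=\bar\omega\mid Y']\le(1+O(\gamma))\,\Lambda(\bar\omega)\pi(\bar\omega).
\end{equation}

By \eqref{eq:success} and \eqref{eq:same}, the left side of the lemma is at most $(1+O(\gamma))\Pr[\text{success},\ H(\omega^*)+Y'\in E]$. Summing \eqref{eq:law} over this event completes the proof.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

In this appendix $P_x$ is the distribution of one user's tuple on input $x$, and $\Ex_x$ is expectation under $P_x$. For a statistic $Z$ of the view, $\Ex Z$ refers to the all-zero input. We write $\Ex'Z$ for its expectation on a neighboring input $(x,0,\dots,0)$.

\subsection{Arbitrary analyzers}

\begin{lemma}\label{lem:dominate}
Under the hypotheses of Theorem~\ref{thm:lower}, there is a distribution $\nu$ on $\cY^m$ with $P_x\le\Gamma\nu$ for all $x\in[0,1]$, where $\Gamma=O(\max\{1,bn/L\}^m)$.
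\end{lemma}

\begin{proof}
Take $|\cY|=2^b$. Put $\theta=1/(m\ln(1+2^b))$, so that $\theta\le1$ and $\theta L\ge4$. Put $C_2=2^{m+1}e$ and $\eta=\min\{1,\theta L/(2C_2n)\}$.

For a tuple $\vec a$, define functions $w_0=1,w_1,\dots,w_m$ on $\cY^m$ recursively by
\begin{align*}
\nu_s(a\mid a_1,\dots,a_{s-1})&=\frac12\left(2^{-b}+\frac{\Ex_0[w_{s-1}(\vec y)\one\{y_s=a\}]}{\Ex_0w_{s-1}}\right),\\
w_s(\vec y)&=w_{s-1}(\vec y)\left(1+\frac{\eta\,\one\{y_s=a_s\}}{2\nu_s(a_s\mid a_1,\dots,a_{s-1})}\right).
\end{align*}
The function $w_{s-1}$ depends on $\vec a$ only through $a_1,\dots,a_{s-1}$. So the $\nu_s$ are the conditional distributions of a probability distribution $\nu$ on $\cY^m$. The recursion gives $\Ex_0w_s\le(1+\eta)\Ex_0w_{s-1}$. Thus $w=w_m$ satisfies
\[
1\le w\le(1+2^b)^m=e^{1/\theta},\qquad\Ex_0w\le(1+\eta)^m\le1+2^m\eta,\qquad w(\vec a)\ge\frac{(\eta/2)^m}{\nu(\vec a)} .
\]
The mean value theorem gives $w^{1+\theta}-1\le2e(w-1)$, so $\Ex_0w^{1+\theta}\le e^{C_2\eta}$.

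The function $w$ is a product over slots. Hence $Z=\prod_iw(\vec y_i)$ is a function of the view. Let $\mu_x=\Ex_xw\ge1$. Then $\Ex Z=\mu_0^n$ and $\Ex'Z=\mu_x\mu_0^{n-1}$. Integrating the privacy inequality over the events $\{Z>t\}$ for $0\le t\le1/\delta$ gives
\[
\Ex'\min\{Z,1/\delta\}\le e\mu_0^n+1 .
\]
The remaining part of the expectation satisfies
\[
\Ex'\max\{0,Z-1/\delta\}\le\delta^\theta\,\Ex'Z^{1+\theta}\le e^{-\theta L}\cdot e\mu_x\cdot e^{C_2\eta n}\le\mu_xe^{1-\theta L/2}\le\tfrac12\Ex'Z .
\]
Together these give $\mu_x\le2(e\mu_0+1)=O(1)$. Finally, $P_x(\vec a)\le\mu_x/w(\vec a)=O(\eta^{-m})\nu(\vec a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
As in \cite{blanket}, we reduce to estimating one input. Let the inputs be independent and uniform on $[0,1]$, and give the analyzer the unshuffled tuples. The inputs remain independent given these tuples. So the MSE is at least $n\,\Ex(X-g(\vec y))^2$, where $X$ is one input, $\vec y$ is its tuple and $g(\vec y)=\Ex[X\mid\vec y]$.

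By Lemma~\ref{lem:dominate}, the joint density of $(X,\vec y)$ is at most $\Gamma\nu(\vec y)$. Therefore $\Pr[|X-g(\vec y)|\le t]\le2\Gamma t$, and
\[
\Ex(X-g(\vec y))^2\ge\int_0^{1/(2\Gamma)}2t(1-2\Gamma t)\,dt=\frac1{12\Gamma^2}.\qedhere
\]
\end{proof}

\subsection{Two messages and additive analyzers}

On input zero, accuracy forces the two values sent by a user to cancel almost exactly. Applying a periodic function to each value preserves this cancellation and makes the values bounded. The resulting statistic has tails that are too light to hide one user.

\begin{proof}[Proof of Theorem~\ref{thm:twolower}]
Let $V$ be the MSE on inputs in $\{0,1\}^n$. We may assume $V\le cn$ for a small constant $c\le1/1000$. Write $\mathrm i=\sqrt{-1}$, $S=h_1(y_1)+h_2(y_2)$ and $\theta_0=2\pi/\mathfrak q\le2\pi/n$. Then $\theta_0^2V\le1$.

\emph{A bounded statistic.} Let the inputs be independent uniform bits. Let $\varphi=\Ex e^{\mathrm i\theta_0(S-X)}$, where the expectation is over one user's bit $X$ and tuple. By additivity, $\varphi^n$ is the characteristic function of the protocol's error at $\theta_0$. Hence $|\varphi|^n\ge1-\theta_0^2V/2\ge e^{-\theta_0^2V}$. With $\psi=\arg\varphi$, this gives
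\[
\Ex\big|e^{\mathrm i(\theta_0(S-X)-\psi)}-1\big|^2=2(1-|\varphi|)\le2\theta_0^2V/n .
\]
Choose an integer $k$ with $\theta=k\theta_0\in[\pi/2,\pi]$. The inequality $|u^k-1|\le k|u-1|$ for $|u|=1$ yields
\[
\Ex_x\big|e^{\mathrm i(\theta S-k\psi)}-e^{\mathrm i\theta x}\big|^2\le40V/n\qquad\text{for }x\in\{0,1\}.
\]
Put $F=e^{\mathrm i(\theta h_1(y_1)-k\psi)}-e^{-\mathrm i\theta h_2(y_2)}$. Then $|F|=|e^{\mathrm i(\theta S-k\psi)}-1|$. It follows that $\Ex_0|F|^2\le40V/n$ and
\[
\big(\Ex_1|F-\Ex_0F|^2\big)^{1/2}\ge|e^{\mathrm i\theta}-1|-2\sqrt{40V/n}\ge1 .
\]
So either the real or the imaginary part of $F-\Ex_0F$ is a function $f$ with
\[
|f|\le3,\qquad\Ex_0f=0,\qquad\Ex_0f^2\le40V/n,\qquad\Ex_1f^2\ge1/2 .
\]
This $f$ is a function of $y_1$ plus a function of $y_2$. Thus the view determines $\sum_if(\vec y_i)$.

\emph{Applying privacy.} We have $\Ex_1\cosh(4\sqrt\eps f)\ge1+4\eps$. So one of $t=\pm4\sqrt\eps$ satisfies $\Ex_1e^{tf}\ge1+4\eps$. Since $f$ is bounded and centered under $P_0$, there is an absolute constant $C_3$ with
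\[
1\le\Ex_0e^{sf}\le e^{C_3\eps V/n}\qquad\text{for }s\in\{t,2t\}.
\]
For small enough $c$ this gives $e^\eps\Ex_0e^{tf}\le1+3\eps$. Let $Z=\exp(t\sum_if(\vec y_i))$, and take the neighboring input $(1,0,\dots,0)$. Then
\[
\Ex'Z-e^\eps\Ex Z=\big(\Ex_1e^{tf}-e^\eps\Ex_0e^{tf}\big)\big(\Ex_0e^{tf}\big)^{n-1}\ge\eps .
\]
Let $\mu'$ and $\mu$ be the distributions of the two views. By privacy, the positive part of $\mu'-e^\eps\mu$ has mass at most $\delta$. It is also dominated by $\mu'$. The Cauchy--Schwarz inequality gives
\[
\eps^2\le\delta\,\Ex'Z^2\le\delta\,e^{24}e^{C_3\eps V}.
\]
Hence $C_3\eps V\ge L-2\ln(1/\eps)-24$. This is at least $L/2$ when $\delta\le e^{-48}\eps^4$.
\end{proof}

\end{document}
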